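# Overlapping Factors Do Not Beat Subteams in the Worst Case: Tight Loss Bounds for Factored Trees with Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored trees scale online planning in multiagent POMDPs by keeping a value table for each small group of agents and maximizing the sum of the tables. The groups overlap, so a decision can depend on observations from the whole team. We determine how much value such policies can lose, even with the best possible tables. Our setting has independent transitions and observations, bounded nonnegative pairwise rewards, and action sets that may vary with the stage. For every network and factorization, the worst-case loss is exactly the cost of cutting the network into disjoint subteams that each fit inside one factor. Horizon three suffices, although these examples have very large local models. We also give small examples, for policies that do not replan and links worth at most one each. On a line of $n$ binary agents, the best factorization of induced width $w$ has worst-case loss $\Theta(n/w)$. On grids of fixed dimension $D$, with local models of size polynomial in $w$, the loss is $\Theta(n/w^{1/D})$. Both rates assume that $n/w$ is sufficiently large.

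## 1 Introduction

In a multiagent POMDP (MPOMDP), the agents pool their observations and choose a joint action. A lookahead tree for such a team has a branching factor exponential in the number of agents. Amato and Oliehoek (2015) address this with *factored trees*, one of the two variants of their planner FV-POMCP. Each factor, a small set of agents, keeps statistics indexed by its own actions and observations. Variable elimination then selects the joint action with the largest summed score.

Their guarantees assume a factored value function. They point out that shared observations make the factorization only approximate, even when the model is perfectly local, and they expect good policies when there is enough locality. Their experiments also show factored trees leveling off below the other methods on some problems. This raises the question of how much could be recovered by better estimators, better exploration or better factors.

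An error bound for the value function does not answer this question, because inaccurate values can still select the right action. The maximization also carries information across overlapping factors, so a distant observation can affect an agent's choice. A lower bound has to cover every use of this channel.

We give such bounds for agents with independent dynamics and observations, coupled only by bounded nonnegative rewards on the links of a network. Action sets may depend on the stage. At horizon two, one factor per link is enough to act optimally. At horizon three we show the following.

1. For every network and factorization, the worst-case loss equals the cost of the cheapest division into subteams that each fit in a factor. This also holds for an ideal planner that recomputes the best factored policy at every stage. The examples use large local models.
2. On a line, binary agents already force a factored policy of induced width $w$ to lose order $n/w$.
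3. On a grid of fixed dimension $D$, local models of size polynomial in $w$ force a loss of order $n/w^{1/D}$.

The last two results assume links worth at most one, sufficiently large $n/w$, and no replanning. All three lower bounds are matched, the last two up to constants, by subteams that never communicate with each other.

## 2 Background

We first specify the models, and then the policies that factored trees can express.

### 2.1 Networked Multiagent POMDPs

Let $G=(I,L)$ be a graph on $n$ agents with no isolated vertices. We call its edges *links*. In a *networked MPOMDP* on $G$, each agent has finite sets of local states, actions and observations. Initial states are independent. Each agent's transitions and observations depend only on its own state and action, and are drawn independently of those of the other agents.

The stages are $0,\dots,H-1$, and the first action precedes the first observation. Local models, including action sets, may depend on the stage.

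The reward is a sum of nonnegative link rewards. The reward of a link depends on the stage and on the states and actions of its two agents. Each link $\ell$ has a *stake* $c_\ell>0$, which bounds its total reward over an episode. For $L'\subseteq L$ we write $c(L')=\sum_{\ell\in L'}c_\ell$.

All observations are shared, so a policy maps joint histories $\vec h$ to joint actions $\vec a$. The optimal expected total reward is $V^*$. This is the ND-POMDP of Nair et al. (2005), with shared observations and without a common external state.

### 2.2 Factored Trees and Factored Policies

A *factorization* $E$ is a family of subsets of $I$, called factors, that covers $I$. It need not resemble $G$. Its *coordination graph* $\Gamma_E$ joins two agents if they share a factor. Its *induced width* is the treewidth of $\Gamma_E$.

**Definition 1.** A policy is *factored* over $E$ if there are real tables $Q_e$ such that, at every joint history $\vec h$, it plays the unique maximizer of
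$$\sum_{e\in E}Q_e(\vec h_e,\vec a_e).$$
The largest value of a factored policy is $V_E$. The *loss* of $E$ is $V^*-V_E$.

The tables are unrestricted. They may contain mean returns, regression estimates, mixture weights or exploration bonuses. Lexicographic tie-breaking is included, since it amounts to a small perturbation of the tables. Drawing the tables at random before an episode gives a mixture of factored policies, whose value is again at most $V_E$.

In particular, once its nodes exist, each simulation of factored-trees FV-POMCP with such tie-breaking follows a factored policy. Its expected return from the initial belief is at most $V_E$, however many simulations came before it.

An online planner can also revise its plan during execution. We model this by the *ideal replanner*. At each stage it takes the exact joint belief, finds a best factored policy for the remaining stages, and executes the first action of that policy.

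## 3 What Subteams Can Guarantee

Overlap is useful at short horizons. At the last stage, the expected reward of a link depends only on the histories and actions of its two agents, so maximizing a sum of tables coordinates the whole network exactly.

For longer horizons there is a simple fallback. Call a partition of the agents *admissible* if each block is contained in some factor. Let $\mathrm{keep}_E(c)$ be the largest total stake of the links inside blocks, over all admissible partitions, and put
$$\mathrm{cut}_E(c)=c(L)-\mathrm{keep}_E(c).$$

**Proposition 1.** In every networked MPOMDP:

(a) If $H\le2$ and every link is contained in a factor, then $V_E=V^*$.

(b) At any horizon, $V^*-V_E\le\mathrm{cut}_E(c)$, and the ideal replanner earns at least $V_E$.

The policy behind (b) lets each block plan alone and ignores every link between blocks. It makes no use of overlap, so one might expect a much better guarantee to be available.

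## 4 Theoretical Analysis

We now show that the subteam guarantee cannot be improved. All proofs are in the appendices.

### 4.1 Arbitrary Networks and Factorizations

**Theorem 1.** For every $G$, stakes $c$, factorization $E$ and $\varepsilon\in(0,1)$, there is a networked MPOMDP of horizon three with
$$V^*\ge(1-\varepsilon)c(L),\qquad V_E=(1-\varepsilon)\,\mathrm{keep}_E(c)+\varepsilon c(L).$$
The ideal replanner earns exactly $V_E$ in this model. The sizes of the local sets are bounded by a function of $\varepsilon$ and the maximum degree of $G\cup\Gamma_E$.

Consequently, over all networked MPOMDPs on $G$ with stakes $c$,
$$\sup\,(V^*-V_E)=\mathrm{cut}_E(c).$$

In the example, small connected groups that fit in no factor must guess a function of their observations. At the next stage, the links check the guesses by comparing declarations made by neighbors. The check is local, but no factored policy can guess much better than chance. The links that get paid therefore essentially form an admissible partition.

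The theorem also determines the best possible approximation ratio. Let $\rho(G,E)$ be the largest $\rho$ such that some random admissible partition puts each link inside a block with probability at least $\rho$.

**Corollary 1.** Over all networked MPOMDPs on $G$ with $V^*>0$, the infimum of $V_E/V^*$ is $\rho(G,E)$.

Three cases illustrate the formula.

**One factor per link.** Admissible partitions correspond to matchings, so $1/\rho$ is the fractional chromatic index of $G$. For a bipartite network of maximum degree $\Delta$, the ratio is $1/\Delta$. On a line of at least three agents, the pairwise factorization used for firefighting guarantees half of the optimal value and no more.

**Larger factors on a line.** Suppose $n>k$ and the stakes are one. Windows of $k$ consecutive agents have worst-case loss $\lceil n/k\rceil-1$ and ratio $1-1/k$. Using all $\binom nk$ factors of size $k$ changes neither number.

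**The sensor factorization.** Let $G$ be complete bipartite on sets $X$ and $Y$ of size $n/2$. Take the factors $Y\cup\{x\}$ for $x\in X$, as in the sensor experiments of Amato and Oliehoek. In an admissible partition, each agent of $Y$ keeps at most one link. Thus $\rho=2/n$, which pairwise factors already guarantee.

### 4.2 Binary Agents on a Line

The proof of Theorem 1 needs very large local sets. The next result gives the right order of loss with binary ones. It also lets the designer choose the factorization after seeing the model.

**Theorem 2.** Let $w\ge1$ and $n\ge32w+1$ be integers. On the line of $n$ agents with unit stakes, there is a networked MPOMDP of horizon three with at most two states, actions and observations per agent and stage, such that
$$V^*-V_E\ \ge\ \frac1{80}\left\lfloor\frac{n}{32w+1}\right\rfloor$$
whenever $\Gamma_E$ has at most $wn$ edges. This includes every $E$ of induced width at most $w$.

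By Proposition 1, disjoint intervals of $w+1$ agents lose at most $n/(w+1)$ in every model on the line with unit stakes. The rate is therefore tight.

Here each block of the line must announce the parity of its observations. It is not enough to show that one parity cannot be represented. A policy could deliberately err in a few blocks and use those actions to pass information to the others. We exclude this with a direct product bound: a maximizer of affine scores computes $r$ independent XORs with probability at most $(3/4)^{r/2}$.

### 4.3 Grids

**Theorem 3.** Fix $D\ge1$. For an integer $w\ge1$, let $s$ be the least integer with $s\ge64D$ and $s^D\ge512D(w+1)$. Consider a $D$-dimensional cubic grid of side at least $s$, with $n$ agents and unit stakes. There is a networked MPOMDP of horizon three on this grid, with local sets of size $O_D(w^3)$, in which every $E$ of induced width at most $w$ satisfies
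$$V^*-V_E\ \ge\ \frac{n}{2^{D+5}s}=\Omega_D\!\left(\frac{n}{w^{1/D}}\right).$$

Disjoint cubes of side $\lfloor(w+1)^{1/D}\rfloor$ match this rate, again by Proposition 1.

The planar grid shows what the third stage costs. At horizon two, we can cut the grid into strips of width $w$ and apply Proposition 1(a) to the remaining links, losing at most $n/w$. A loss of $\delta$ per agent then needs only width $O(1/\delta)$. At horizon three, on large grids, it can require width $\Omega(1/\delta^2)$. The cost of variable elimination is exponential in this width.

### 4.4 Scope

**Fixed action sets.** Stage-dependent action sets can be removed if private penalties are allowed. Give each agent the union of its action sets, and charge it $c(L)$ for an action used at the wrong stage. Restricting the tables of a factored policy to the permitted actions, and breaking any new ties, gives a factored policy of the original model. The two policies agree until the first penalty, and an episode with a penalty earns at most zero. So the lower bounds on $V^*-V_E$ are unchanged.

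**Other planners.** The results concern tables indexed by local histories. They do not apply to the factored statistics variant of FV-POMCP, whose tables see the joint history. Theorems 2 and 3 bound the value of the lookahead policy, and make no claim about replanning. The examples in Section 4.1 borrow the factorizations of the published benchmarks, but not their dynamics.

## 5 Related Work

Amato and Oliehoek (2015) analyze the bias of their estimator for a one-shot payoff that is factored up to zero-mean noise. Galesloot et al. (2024) extend their planners with weighted particle filters and observe that local filters cannot recover the joint belief. Our bounds hold with exact beliefs and arbitrary tables. Nair et al. (2005) show that decentralized policies in ND-POMDPs have exactly factored values. The obstacle studied here arises when the benchmark is the best policy with shared observations.

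Factored dynamics need not give factored values (Koller and Parr, 1999), and Allender et al. (2002) prove complexity-theoretic barriers to compact value representations. Castellini et al. (2019) compare factorizations empirically in one-shot games. Böhmer et al. (2020) learn pairwise tables over local histories. Gupta et al. (2026) give one-step games whose values are not sums of pairwise utilities. In our examples the rewards themselves are pairwise, and we obtain matching bounds on the loss of the best greedy policy.

Dividing a team into subproblems is a familiar source of performance bounds (Oliehoek et al., 2015; Wang et al., 2026). Proposition 1 is an elementary bound of this kind. Our contribution is the matching lower bounds.

The proofs adapt several classical ideas. Checking a global statement through neighboring labels comes from proof labeling schemes (Korman et al., 2010). The randomized check on grids uses fingerprinting (Freivalds, 1979), in the style of distributed interactive proofs (Kol et al., 2018). Functions that each miss one input are central to multiparty communication complexity (Chandra et al., 1983). Using matrices with invertible square submatrices against small separators follows Valiant (1977). Lemma 2 builds on the midpoint argument that XOR is not linearly separable (see Minsky and Papert, 1969).

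## 6 Conclusions

For independent agents with bounded nonnegative pairwise rewards, we determined the worst-case loss of factored-tree policies on every network and factorization. Already at horizon three, it equals the loss guaranteed by disjoint subteams. No change to how the tables are estimated can improve this guarantee. A better one needs further assumptions on the problem, or a lookahead policy that combines observations in a richer way. We leave open whether the grid rate for $D\ge2$ can be attained with local models of constant size.

## A Analysis of Subteams

*Proof of Proposition 1.* (a) Indicator tables select an optimal first action. Given the joint history at stage 1, the local states are independent, and the law of each depends only on that agent's history. The expected stage-1 reward of link $\ell$ is therefore a function of $(\vec h_\ell,\vec a_\ell)$. Add this function to the table of one factor containing $\ell$, and break ties lexicographically. The resulting policy is optimal.

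(b) Let $v_\ell\le c_\ell$ be the expected total reward of link $\ell$ under an optimal policy $\pi^*$. Fix an admissible partition and a block $C$.

The agents of $C$ can simulate all other agents and apply $\pi^*$ to the combined real and simulated history. By independence, their trajectory has the same law as under $\pi^*$. Hence the POMDP formed by $C$ and its internal links has optimal value at least $\sum_{\ell\subseteq C}v_\ell$. Let $\pi_C$ be a deterministic optimal policy for it.

For each $C$, add $\mathbf 1[\vec a_C=\pi_C(\vec h_C)]$ to the table of one factor containing $C$. The unique maximizer executes all the $\pi_C$. Links between blocks have nonnegative rewards, so optimizing over partitions gives
$$V_E\ge\mathrm{keep}_E(v).\tag{1}$$
Since $V^*=v(L)$, we obtain $V^*-V_E\le\mathrm{cut}_E(v)\le\mathrm{cut}_E(c)$.

Finally, let $W(\vec h)$ be the best expected remaining reward of a factored policy started at $\vec h$. The continuation of a factored policy is factored. So the replanner's action $\vec a$, with reward $r$ and next history $\vec h'$, satisfies
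$$W(\vec h)\le\mathbf E[\,r+W(\vec h')\mid\vec h,\vec a\,].$$
By backward induction, the replanner earns at least $W(\emptyset)=V_E$. ∎

## B Analysis of Arbitrary Factorizations

Write $[Z]=\{1,\dots,Z\}$. Let $\mathcal F$ be the span of the real functions on $[Z]^t$ that ignore at least one coordinate. A *$K$-predictor* is a map
$$x\mapsto\varphi\big(\arg\max_b f_b(x)\big).$$
Here there are at most $K$ functions $f_b\in\mathcal F$, the maximizer is unique at every $x$, and $\varphi$ takes values in $[q]$.

**Lemma 1.** Fix $t,q\ge2$ and $K\ge1$. For all sufficiently large $Z$, some $g:[Z]^t\to[q]$ agrees with every $K$-predictor on at most a fraction $2/q$ of the inputs.

*Proof.* Put $M=Z^t$. The space $\mathcal F$ has dimension at most $d=tZ^{t-1}$. The sets $\{x:f(x)>0\}$ with $f\in\mathcal F$ therefore have VC dimension at most $d$. By Sauer's lemma, there are at most $(M+1)^d$ of them.

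A predictor is determined by $\varphi$ and the sets $\{x:f_b(x)>f_{b'}(x)\}$. The number of predictors is thus at most
$$Kq^K(M+1)^{dK^2}=e^{o(M)}\qquad(Z\to\infty).$$
By Hoeffding's inequality, a uniformly random $g$ agrees with a given predictor on more than $2M/q$ inputs with probability at most $e^{-2M/q^2}$. A union bound finishes the proof. ∎

*Proof of Theorem 1.*

**Parameters.** Let $\Delta$ be the maximum degree of $G\cup\Gamma_E$, and let $k\le\Delta+1$ be the size of the largest factor. A *test* is a set $T$ of at most $k+1$ agents that is connected in $G$ and contained in no factor. Every test has at least two agents.

Each agent belongs to at most $\tau$ tests, for some $\tau\ge1$ depending only on $\Delta$. Put
$$q=\lceil2\tau/\varepsilon\rceil,\qquad K=q^{\tau(k+1)(\Delta+1)}.$$
Choose $Z$ large enough for Lemma 1 for all $t=2,\dots,k+1$. For each test $T$, let $g_T:[Z]^T\to[q]$ be the function that the lemma provides. Fix an admissible partition $P^*$ attaining $\mathrm{keep}_E(c)$.

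**The model.** Agent $i$ starts with an independent uniform $x_i\in[Z]$. Its state stores $x_i$ and its own past actions.

- At stage 0, it either *enters* or *stays*. It then observes $x_i$. There are no further informative observations.
- At stage 1, it makes a guess $y_{i,T}\in[q]$ for each test $T\ni i$.
- At stage 2, it makes a declaration $d_{i,T}\in[Z]^T$ for each test $T\ni i$.

Agent $i$ is *consistent* if, for every test $T\ni i$, the $i$th coordinate of $d_{i,T}$ is $x_i$ and $g_T(d_{i,T})=y_{i,T}$. A link $\{i,j\}$ is *met* in either of two cases:

- Both agents stayed, and they lie in the same block of $P^*$.
- Both entered, both are consistent, and $d_{i,T}=d_{j,T}$ for every test containing both.

The only rewards come at stage 2, when link $\ell$ pays
$$(1-\varepsilon)c_\ell\,\mathbf 1[\ell\text{ is met}]+\frac{\varepsilon c_\ell}{2}\,\big|\{i\in\ell:i\text{ stayed}\}\big|.$$
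This lies in $[0,c_\ell]$ and depends only on the two agents of $\ell$. All local sizes are bounded in terms of $\Delta$ and $\varepsilon$.

If all agents enter, guess $g_T(x_T)$ and declare $x_T$, then every link is met. Thus $V^*\ge(1-\varepsilon)c(L)$. If all agents stay, then whatever they do later they earn
$$B=(1-\varepsilon)\,\mathrm{keep}_E(c)+\varepsilon c(L).$$
Now fix a factored policy whose set $U$ of entering agents is nonempty. The set $U$ is deterministic, because stage 0 precedes all observations. We show that this policy earns strictly less than $B$.

**Guesses rarely succeed.** Say that $T$ is *guessed* if $y_{i,T}=g_T(x_T)$ for all $i\in T$. Fix $T$ and the values of $x$ outside $T$. Let $N$ be the union of the factors that meet $T$. Then $T\subseteq N$, and $N$ has at most $K$ joint actions at stage 1. For each such action $b$, define
$$f_b(x_T)=\max_{\vec a:\ \vec a_N=b}\ \sum_eQ_e(\vec h_e,\vec a_e).$$

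A factor that meets $T$ has its action fixed by $b$. It also ignores some coordinate of $x_T$, since it does not contain $T$. The remaining factors, after maximization, contribute a constant that depends only on $b$. Hence $f_b\in\mathcal F$.

The policy's action on $N$ is the unique maximizing $b$. So each $y_{i,T}$ is a $K$-predictor of $x_T$, and $T$ is guessed with probability at most $2/q$.

**The met links give a partition.** Let $L_U$ be the set of links inside $U$. Discard each link of $L_U$ that is contained in a guessed test. The expected discarded stake is at most $(2\tau/q)c(L_U)\le\varepsilon c(L_U)$.

Consider the graph on $I$ formed by the met links that remain. We claim that each of its components lies in a factor. No met link joins an agent who stayed to one who entered. A component of staying agents lies in a block of $P^*$, and hence in a factor.

Suppose a component of entering agents lies in no factor. It then contains a tree whose vertex set $T$ is a test: take a spanning tree if the component has at most $k+1$ agents, and a subtree on $k+1$ agents otherwise. All links of the tree are met, so the declarations $d_{i,T}$ coincide for $i\in T$. By consistency, their common value is $x_T$, and $y_{i,T}=g_T(x_T)$ for every $i\in T$. So $T$ is guessed and the links of the tree were discarded, a contradiction.

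The components therefore form an admissible partition. The remaining met links have total stake at most $\mathrm{keep}_E(c)$.

**The value.** Put $\sigma=\frac12\sum_\ell c_\ell|\ell\cap U|$. Then $\sigma\ge c(L_U)$, and $\sigma>0$ because no agent is isolated. The policy earns at most
$$(1-\varepsilon)\big(\mathrm{keep}_E(c)+\varepsilon\sigma\big)+\varepsilon\big(c(L)-\sigma\big)=B-\varepsilon^2\sigma<B.$$
So every best factored policy has all agents stay, and $V_E=B$. The ideal replanner takes this same first action and also earns $B$. Letting $\varepsilon\to0$ and using Proposition 1(b) gives the supremum. ∎

*Proof of Corollary 1.* Averaging over the random partition in the definition of $\rho$ gives $\mathrm{keep}_E(v)\ge\rho\,v(L)$. By (1), $V_E\ge\rho V^*$.

Conversely, the minimax theorem gives weights $c\ge0$ with $c(L)=1$ and $\mathrm{keep}_E(c)=\rho$. Approximate them by positive stakes and apply Theorem 1 with $\varepsilon\to0$. ∎

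## C Analysis of the Binary Line

For $x\in\{0,1\}^{2r}$, let $g(x)=(x_1\oplus x_2,\dots,x_{2r-1}\oplus x_{2r})$.

**Lemma 2.** Let $f_y$, for $y\in\{0,1\}^r$, be affine functions on $\mathbb R^{2r}$. For uniform $x\in\{0,1\}^{2r}$,
$$\Pr\big[f_{g(x)}(x)>f_y(x)\text{ for all }y\ne g(x)\big]\le(3/4)^{r/2}.$$

*Proof.* Let $S_y$ be the set of inputs with $g(x)=y$ at which the event holds. The regions of $\mathbb R^{2r}$ where the different $f_y$ are strictly largest are convex and disjoint. So the midpoint of two points of $S_y$ determines $y$. Equivalently, the integer sumsets $S_y+S_y$ are pairwise disjoint.

Let $\nu_y(z)$ count the ordered pairs of points of $g^{-1}(y)$ with sum $z$. Disjointness gives
$$\sum_y|S_y|^2\le\sum_z\max_y\nu_y(z).$$
The right side is a product over the $r$ pairs of coordinates. For one pair, the nonzero counts are:

| Sum $z$ | $(0,0)$ | $(2,2)$ | $(1,1)$ | $(0,2)$ | $(2,0)$ |
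|---|---|---|---|---|---|
| Parity 0 | 1 | 1 | 2 | 0 | 0 |
| Parity 1 | 0 | 0 | 2 | 1 | 1 |

The column maxima sum to 6, so $\sum_y|S_y|^2\le6^r$. By Cauchy–Schwarz, $\sum_y|S_y|\le(2^r6^r)^{1/2}$. Dividing by $4^r$ gives the claim. ∎

*Proof of Theorem 2.*

**The model.** Put $N=32w$ and $m=\lfloor n/(N+1)\rfloor$. Take $m$ disjoint intervals of the line as blocks. Each consists of $N$ *observers* followed by one *decider*. Agents outside the blocks are trivial, and links that are not inside a block pay nothing.

Number the agents of a block $1,\dots,N+1$. The state of observer $i$ is an independent uniform bit $x_i$, which it observes after stage 0. At stage 1, the decider chooses a bit $y$ and stores it as its state. At stage 2, observer $i$ chooses a bit $z_i$. There are no other choices.

For $1\le i\le N$, link $\{i,i+1\}$ pays 1 at stage 2 if $z_{i+1}=z_i\oplus x_i$. Here $z_1$ is read as 0 and $z_{N+1}$ is read as $y$.

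All $N$ links can be paid if and only if $y=x_1\oplus\dots\oplus x_N$. Thus $V^*=mN$, and a policy loses at least the expected number of wrong deciders.

**Choosing observers.** Suppose $\Gamma_E$ has at most $wn$ edges. Independently in each block, pick a uniformly random pair of distinct observers. A given edge has both ends picked with probability at most $4/N^2$. Since $n\le4mN$, the expected number of such edges is at most
$$\frac{4wn}{N^2}\le\frac{16wm}{N}=\frac m2.$$
Fix a choice with at most $m/2$ such edges. For each of them, drop a block containing one of its ends. This leaves $r\ge m/2$ *retained* blocks, and no two of their $2r$ picked observers share a factor.

**No error pattern is likely.** Fix a factored policy. Let $\xi\in\{0,1\}^m$ be the random vector marking its wrong deciders. Fix $\eta\in\{0,1\}^m$, and condition on all bits except the $2r$ picked bits of the retained blocks. Call these free bits $x$. After complementing some of them if necessary, the correct answers in the retained blocks are $g(x)$. The correct answers in the other blocks are constants.

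For $y\in\{0,1\}^r$, form a stage-1 joint action by extending $y$ with those constants and adding $\eta$ modulo 2. Let $f_y(x)$ be the sum of the tables at this action. Each factor sees at most one free bit, so $f_y$ is affine.

If $\xi=\eta$, then $f_{g(x)}(x)$ is strictly largest among the $f_y(x)$. Applying Lemma 2 and averaging over the conditioned bits gives
$$\Pr[\xi=\eta]\le(3/4)^{m/4}\qquad\text{for every }\eta.$$

**Counting errors.** The entropy of $\xi$ is therefore at least $\frac m4\log_2\frac43>0.1m$. Let $\delta m$ be the expected number of errors. By subadditivity and concavity, this entropy is at most $mH_2(\delta)$, where $H_2$ is the binary entropy function. Since $H_2(1/80)<0.1$, we conclude that $\delta>1/80$.

Finally, a graph of treewidth at most $w$ has at most $wn$ edges. ∎

## D Analysis of Grids

We use a standard separator fact. If a graph has $n'$ vertices and treewidth at most $w$, then for each integer $J\ge1$ one can delete at most $(w+1)n'/J$ vertices so that every remaining component has at most $J$ vertices. To obtain the set, root a tree decomposition and take a lowest node whose subtree contains more than $J$ unprocessed vertices. Delete its bag, mark the subtree as processed, and repeat.

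*Proof of Theorem 3.*

**The model.** Pack disjoint cubes of side $s$ into the grid, covering $n'\ge n/2^D$ agents. The other agents are trivial, and links that are not inside a cube pay nothing. A *row* is an axis-parallel line of $s$ agents in a cube. There are $m=Dn'/s$ rows. They share no links, and each covered agent lies in $D$ of them.

Choose a prime $p$ with $2s\le p\le4s$. Let $M$ be an $s\times s$ Cauchy matrix over $\mathbb F_p$, so that every square submatrix of $M$ is invertible. Each row plays an independent copy of the following game, with its agents numbered $1,\dots,s$.

- After stage 0, agent $i$ observes an independent uniform $x_i\in\mathbb F_p$.
- At stage 1, it plays $y_i\in\mathbb F_p$. Afterwards, agent 1 observes a fresh uniform $u\in\mathbb F_p$.
- At stage 2, agent $i$ plays $(u_i,z_i)\in\mathbb F_p^2$.

Each agent stores its own observations and stage-1 actions in its state. The local sets have size at most $p^{3D}=O_D(w^3)$. Define the polynomial
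$$\lambda_i(v)=v^{i-1}y_i-x_i\sum_{j=1}^sv^{j-1}M_{ji},$$
which depends only on the state of agent $i$.

Link $\{i,i+1\}$ pays 1 at stage 2 if $u_i=u_{i+1}$ and $z_{i+1}=z_i+\lambda_{i+1}(u_{i+1})$. The first link also requires $u_1=u$ and $z_1=\lambda_1(u)$. The last link also requires $z_s=0$. All links of the row can be paid exactly when
$$\sum_i\lambda_i(u)=\sum_ju^{j-1}(y-Mx)_j=0.$$

Call the row *right* if $y=Mx$. A centralized policy can make every row right, so $V^*=m(s-1)$. In a wrong row, the displayed polynomial is nonzero and vanishes with probability at most $(s-1)/p\le1/2$. So a policy loses at least half the expected number of wrong rows.

**A separator that splits many rows.** Apply the separator fact to $\Gamma_E$ restricted to the covered agents, with $J=128D(w+1)$. We obtain a set $S$ with $|S|\le n'/(128D)$ whose removal leaves components of size at most $s^D/4$.

Choose a cube uniformly, and two independent uniform agents $v_0,v_D$ in it. Let $v_j$ take its first $j$ coordinates from $v_D$ and the rest from $v_0$. Each $v_j$ is uniform over the covered agents, so some $v_j$ lies in $S$ with probability at most $(D+1)/(128D)\le1/4$. Also, $v_0$ and $v_D$ lie in the same component with probability at most $1/4$. Hence, with probability at least $1/2$, some consecutive $v_{j-1},v_j$ lie in different components.

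The pair $(v_{j-1},v_j)$ consists of two independent uniform agents of a uniform row in direction $j$. Therefore two independent uniform agents of a uniform row lie in different components with probability at least $1/(2D)$.

Assign each component to a set $A$ or a set $B$ by a fair coin. For some outcome,
$$\frac1m\sum_{R}\frac{|R\cap A|\,|R\cap B|}{s^2}\ge\frac1{8D},$$
where $R$ ranges over the rows. Put $r_R=\min\{|R\cap A|,|R\cap B|\}$. Then
$$\sum_Rr_R\ge\frac{ms}{8D}=\frac{n'}8,\qquad r_R\le\frac s2.\tag{2}$$
No factor meets both $A$ and $B$.

**Many rows are wrong.** Fix a factored policy. Fix also a stage-1 action $\sigma$ of $S$, and a family $\mathcal R$ containing all but at most $n'/(8s)$ rows. By (2), $\sum_{R\in\mathcal R}r_R\ge n'/16$.

Whenever the policy plays $\sigma$ on $S$, its action on $A$ uniquely maximizes the sum of the tables that meet $A$, with $S$ held at $\sigma$. On this event, the action on $A$ therefore equals a fixed function $y_A^\sigma$ of the observations of $A\cup S$.

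Condition on those observations. If $S$ plays $\sigma$ and a row $R$ is right, then $y_A^\sigma$ agrees with $Mx$ on $R\cap A$. This prescribes the value of $M_{R\cap A,\,R\cap B}\,x_{R\cap B}$. The submatrix has rank $r_R$, so it takes that value with probability at most $p^{-r_R}$. Different rows use independent variables. Thus
$$\Pr[S\text{ plays }\sigma\text{ and every row of }\mathcal R\text{ is right}]\le p^{-n'/16}.$$

There are $p^{D|S|}\le p^{n'/128}$ choices of $\sigma$. There are at most $2^m\le2^{n'/64}\le p^{n'/128}$ choices of $\mathcal R$. By a union bound, the probability that at most $n'/(8s)$ rows are wrong is at most $p^{-3n'/64}\le1/2$.

The expected number of wrong rows is therefore at least $n'/(16s)$, and the loss is at least
$$\frac{n'}{32s}\ge\frac{n}{2^{D+5}s}.\qquad∎$$
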